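# Cluster analysis of longitudinal profiles from the order of the visits alone

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the clustering of longitudinal profiles when each subject is measured at its own random times and only the order of the measurements is recorded. The times are sorted independent uniform variables. For finitely many fixed Lipschitz subgroup curves and independent Gaussian errors, we find the sharp number of visits required to recover all memberships. It is governed by an entropy-penalized time-warping distance, and it is attained by a polynomial-time algorithm that is given neither the curves nor their number. With the same errors, we find the minimax risk for a bounded number of separated curves of Sobolev smoothness $q\ge2$, from $n$ subjects with $m$ visits each, when $\log n\le m/(\log m)^3$. The rate is the same as with recorded times until $n$ reaches $m^{q-1/2}$, after which further subjects help only logarithmically. The exact constant is obtained when $\log n/\log m\to\infty$. Finally, within an open dense class of twice continuously differentiable curves, two visits identify any finite number of subgroups, even if the law of the independent mean-zero errors is unknown.

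**Keywords and phrases:** Dynamic time warping, exact recovery, identifiability, longitudinal data, minimax risk, unrecorded visit times.

## 1. Introduction

In many longitudinal studies the order of the measurements is known but their times are not. Dates may be removed from medical records to protect privacy, and the layers of a sediment core are ordered without being dated. Times are also discarded whenever irregular records are analyzed by visit number. In each case one would still like to find subgroups and estimate their trajectories.

Zhu and Qu [18] cluster longitudinal profiles by penalizing pairwise differences of spline coefficients. Their main objection to treating a record as a multivariate vector is that the usual vector methods ignore time ordering. However, their method, like other curve-clustering methods such as [17], uses the visit times as well as their order. It is therefore natural to ask how much the ordering itself provides. For Gaussian vectors observed on a common grid, the optimal misclassification exponent is known [9]. That theory does not apply here, because the $j$th measurements of two subjects are taken at different, unknown times.

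Several related problems have been studied. Kumar [8] estimates a single bandlimited function from ordered samples at unknown uniform locations. Rigollet and Weed [12] treat a monotone function with unordered responses, which is close to having one visit per subject. Bigot and Gadat [2] show that random shifts turn curve estimation into deconvolution. The discrete counterpart of our model is trace reconstruction, where the power of coordinate-wise averages is determined in [5, 11], mixtures are considered in [1], and strings of probabilities in [13]. To our knowledge, neither the recovery threshold for subgroups nor the nonparametric minimax risk has been found for ordered visits at unrecorded random times.

In this paper we obtain both, under independent Gaussian errors, and the two answers are quite different. For memberships, losing the times multiplies the required number of visits by at most $1+\Lambda^2/(2\pi\sigma^2)$, where $\Lambda$ bounds the slopes and $\sigma^2$ is the error variance. The exact threshold is a penalized form of the dynamic time warping distance [14], and it holds for unbalanced data and an unknown number of subgroups. For curves, pooling the subjects of a subgroup gives the oracle rate only up to a critical sample size. Beyond it, in the range $\log n\le m/(\log m)^3$, no estimator gains more than a logarithmic factor. The main difficulty is to prove this for all estimators, since nonlinear statistics of a record do reveal oscillations that averaging erases. We do so by continuing the likelihood analytically in a shift of the visit times. We also show that two visits suffice to identify generic smooth subgroup curves.

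The remainder of the paper is arranged as follows. Section 2 describes the model. Section 3 gives the method and its properties, and Section 4 contains examples. Section 5 discusses the limits of the results. All proofs are in the appendix.

## 2. A subject-wise model with unrecorded visit times

For subject $i=1,\dots,n$, let
$$y_{ij}=f_{z_i}(x_{ij})+\varepsilon_{ij},\qquad 0<x_{i1}<\dots<x_{in_i}<1, \tag{2.1}$$
where $z_i\in\{1,\dots,K\}$ is the subgroup label. We observe only the vectors $\mathbf y_i=(y_{i1},\dots,y_{in_i})^T$. The times are the order statistics of $n_i$ independent uniform variables. Subjects are independent, and so are the label, the times and the error vector of each subject. Let $n_0=\min_i n_i$.

Uniformity fixes the time scale. If the times have a continuous, strictly increasing distribution function $F$, then (2.1) holds with $f_k\circ F^{-1}$ in place of $f_k$, and our conditions refer to these functions. Knowledge of $F$ is not needed for clustering.

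We write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $\|\cdot\|_2$ for the Euclidean norm. The minimum distance between subgroups is $b=\min_{k\ne k'}\|f_k-f_{k'}\|$. For a subject with curve $f$ and $m$ visits at times $x_1<\dots<x_m$, let $P_f$ be the law of the record, $p_f$ its density, and $Tf=(Ef(x_j))_{j\le m}$ its mean. On $\mathbf R^m$ we also use $\langle\mathbf u,\mathbf v\rangle_m=\mathbf u^T\mathbf v/m$, with norm $\|\cdot\|_m$.

## 3. Methodology and theory

### 3.1. A grouping and alignment approach

Let $M=\lceil\log n_0\rceil$, $\delta=M^{-1/2}$ and $I_l=((l-1)/M,l/M]$. The preliminary fit $\tilde f_i$ is the step function whose value on $I_l$ is the average of the $y_{ij}$ with $j/n_i\in I_l$.

This fit treats the visits as evenly spread, which is misleading for the occasional subject whose visits are bunched. We therefore also search over the numbers of visits $N=(N_1,\dots,N_M)$ in the $M$ intervals, where $N_l\ge0$ and $\sum_lN_l=n_i$. For a function $g$, let $g[N]$ be the vector listing $g(1/M)$ exactly $N_1$ times, then $g(2/M)$ exactly $N_2$ times, and so on. The cost of aligning subject $i$ with $g$ is
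$$S_i(g)=\min_N\left\{\frac{\|\mathbf y_i-g[N]\|_2^2}{2\hat\sigma^2}+n_iH(N)\right\},\qquad H(N)=\sum_{l=1}^M\frac{N_l}{n_i}\log\frac{MN_l}{n_i}, \tag{3.1}$$
where $\hat\sigma^2=\sum_{j<n_1}(y_{1,j+1}-y_{1j})^2/\{2(n_1-1)\}$.

**Algorithm 1** (Grouping and alignment)

1. Among the first $\min(n,n_0)$ subjects, join $i$ and $i'$ if $\|\tilde f_i-\tilde f_{i'}\|_\infty\le\delta$.
2. Let $\hat K$ be the number of connected components, and let $\hat g_k$ be the preliminary fit of the first member of component $k$.
3. For every subject, set $\hat z_i=\arg\min_kS_i(\hat g_k)$.

To estimate the curves when $n_i=m$, let $\ell_0,\ell_1,\dots$ be the orthonormal Legendre polynomials on $[0,1]$. The operator $T^*T$ is the Bernstein–Durrmeyer operator of degree $m-1$, whose spectrum was found by Derriennic [6]:
$$\langle T\ell_r,T\ell_{r'}\rangle_m=\rho_r1\{r=r'\},\qquad \rho_r=\prod_{l=1}^r\frac{m-l}{m+l}. \tag{3.2}$$
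We apply Step 1 to all $n$ subjects. If $\bar{\mathbf y}$ is the average record in the component containing subject $i$, we set
$$\hat f_i=\sum_{r<J}\rho_r^{-1}\langle\bar{\mathbf y},T\ell_r\rangle_m\,\ell_r, \tag{3.3}$$
truncated to $[-B,B]$, where $B$ bounds the curves.

### 3.2. Asymptotic properties

We use the following conditions.

(C1). The errors are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ fixed.

(C2). The labels are independent, with fixed probabilities $\pi_1,\dots,\pi_K>0$.

(C3). The curves $f_1,\dots,f_K$, $K\ge2$, are fixed, distinct and $\Lambda$-Lipschitz.

(C4). The labels are arbitrary, $1\le K\le K_0$, and distinct curves are at least $b_0$ apart in $L_2$. Each curve satisfies $\|f^{(q)}\|\le L$ and $\|f\|_\infty\le B$. The integer $q\ge2$ and the positive constants $K_0,b_0,L,B$ are fixed.

For a law $\mu$ on $[0,1]$, let $Q_\mu$ be its quantile function and $H(\mu)$ its Kullback–Leibler divergence from the uniform law. Define
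$$D(f,g)=\inf_{\mu,\nu}\max_{0\le\lambda\le1}\left\{(1-\lambda)H(\mu)+\lambda H(\nu)+\frac{\lambda(1-\lambda)}{2\sigma^2}\|f\circ Q_\mu-g\circ Q_\nu\|^2\right\}, \tag{3.4}$$
where the infimum is over laws with finite $H$. Let $D=\min_{k\ne k'}D(f_k,f_{k'})$.

**Theorem 3.1.** *Assume (C1)–(C3), fix $\epsilon>0$, and let $n,n_0\to\infty$ at any relative rate.*

*(i) There are events $E_n$ with $P(E_n)\to1$ on which Algorithm 1 gives $\hat K=K$. After relabeling, eventually*
$$P(E_n\cap\{\hat z_i\ne z_i\})\le e^{-(D-\epsilon)n_i}\quad\text{for all }i.$$
*Hence it recovers the partition with probability tending to one if $\sum_ie^{-(D-\epsilon)n_i}\to0$.*

*(ii) Every rule, even one that knows the curves, their probabilities and $\sigma$, eventually has $P(\hat z_i\ne z_i)\ge e^{-(D+\epsilon)n_i}$ for all $i$. Its probability of recovering the partition tends to zero if $\sum_ie^{-(D+\epsilon)n_i}\to\infty$.*

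The two kinds of terms in (3.4) correspond to two sources of error. Unusual visit times warp the curves toward each other, at a cost measured by $H$, and the noise covers the remaining distance. The next result compares $D$ with what recorded times would allow.

**Corollary 3.1** (Threshold for membership recovery)**.** *Under the conditions of Theorem 3.1,*
$$\frac{b^2}{8\{\sigma^2+\Lambda^2/(2\pi)\}}\le D\le\frac{b^2}{8\sigma^2}.$$
*If $n_i=m$, recovery of the partition is possible for $m\ge(1+\epsilon)(\log n)/D$ and impossible for $m\le(1-\epsilon)(\log n)/D$. Even with recorded times, it is impossible for $m\le(1-\epsilon)8\sigma^2(\log n)/b^2$.*

The proofs of Theorem 3.1 and Corollary 3.1 are in Appendix A.2. We next consider the curves. For $n_i=m$, define the minimax risk
$$R(n,m)=\inf_{\hat f}\ \sup_{\text{(C4)}}\ \frac1n\sum_{i=1}^nE\|\hat f_i-f_{z_i}\|^2,$$
and put $\gamma=n/m^{q-1/2}$.

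**Theorem 3.2.** *Assume (C1) and (C4), and let $m\to\infty$ with $\log n\le m/(\log m)^3$. Then*
$$R(n,m)\asymp(nm)^{-2q/(2q+1)}+\{m\log(2+\gamma)\}^{-q}. \tag{3.5}$$
*If also $\log n/\log m\to\infty$, then*
$$R(n,m)=\{1+o(1)\}\,\frac{L^2}{(4m\log n)^q}. \tag{3.6}$$
*Both are attained by (3.3) with a suitable $J$.*

The first term of (3.5) is the classical rate for an oracle who knows all times and memberships. Thus the order alone gives the oracle rate for $n\lesssim m^{q-1/2}$. For larger $n$ the second term dominates. For example, when $q=2$, raising $n$ from $m^2$ to $m^{100}$ improves the risk only by a constant factor. The same obstruction is present around every polynomial curve.

**Corollary 3.2.** *Assume (C1) and the growth condition of Theorem 3.2. For every polynomial $f_0$ there are smooth functions $h$ with $\|h^{(q)}\|=L$ and $\|h\|^2\asymp\{m\log(nm)\}^{-q}$ such that the total variation distance between $P_{f_0+h}^{\otimes n}$ and $P_{f_0-h}^{\otimes n}$ tends to zero.*

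The proofs of Theorem 3.2 and Corollary 3.2 are in Appendix A.3.

Finally, we consider a bounded number of visits. Call $(k,c)$ a *landmark* if $c\in\{0,1\}$ or $f_k'(c)=0$. A finite family of $C^2$ curves is *regular* if $f_k'$ is nonzero at $0$ and $1$, $f_k''$ is nonzero at the zeros of $f_k'$, and the values $f_k(c)$ at different landmarks are different. For each $K$, the regular families form an open dense subset of $(C^2[0,1])^K$.

**Theorem 3.3.** *Assume (C2), and let the errors be independent with a common unknown law of mean zero.*

*(i) Among models with regular families of curves, the law of a record with two visits determines $K$ and, up to relabeling, all $\pi_k$ and $f_k$. One visit does not.*

*(ii) Without regularity no fixed number of visits suffices: for each $m$ there are distinct $C^\infty$ curves with the same law of an $m$-visit record.*

In comparison, a mixture of $K$ arbitrary distributions requires $2K-1$ exchangeable observations per subject in the worst case [15]. The proof of Theorem 3.3 is in Appendix A.4.

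### 3.3. Implementation

The cost (3.1) is computed by dynamic programming. Start from $V_0(0)=0$ and $V_0(j)=\infty$ for $j>0$, and set
$$V_l(j)=\min_{0\le j'\le j}\Big\{V_{l-1}(j')+\sum_{j'<r\le j}\frac{\{y_{ir}-g(l/M)\}^2}{2\hat\sigma^2}+(j-j')\log\frac{M(j-j')}{n_i}\Big\}.$$
Then $S_i(g)=V_M(n_i)$. With cumulative sums this takes $O(Mn_i^2)$ operations.

In (3.3) we take
$$J=\begin{cases}\lfloor(nm)^{1/(2q+1)}\rfloor,&\gamma\le1,\\ \lfloor\{(1-\epsilon)m\log(2+\gamma)\}^{1/2}\rfloor,&\gamma>1.\end{cases} \tag{3.7}$$
Any fixed $\epsilon\in(0,1)$ gives (3.5), and letting $\epsilon\to0$ slowly gives (3.6).

## 4. Examples

### 4.1. Case 1: Discarding the order

Let $f_1(x)=x$ and $f_2(x)=1-x$. The unordered measurements have the same law in both subgroups, so they carry no information about membership. With the order retained, Corollary 3.1 gives $D\ge1/[24\{\sigma^2+1/(2\pi)\}]$.

### 4.2. Case 2: Treating the record as a vector

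Let $f_1=0$ and $f_2(x)=x-1/2$. Consider the K-means assignment rule supplied with the true mean vectors. By (3.2), $\|Tf_2\|_m^2=(m-1)/\{12(m+1)\}>1/16$ for $m\ge8$. A subject of the second subgroup is therefore misassigned whenever all its visits lie in $[3/8,5/8]$ and $\langle\boldsymbol\varepsilon_i,Tf_2\rangle_m\le0$. This event has probability $4^{-m}/2$, so the error exponent of the rule is at most $\log4$ for every $\sigma$.

On the other hand, taking $\lambda=1/2$ in (3.4) and using the Gibbs variational inequality gives
$$D\ge-\tfrac12\log\int_0^1e^{-f_2^2/(4\sigma^2)}\ge-\tfrac12\log(2\sqrt\pi\,\sigma).$$
As $\sigma$ decreases, the vector rule needs an arbitrarily large multiple of the visits needed by Algorithm 1.

## 5. Discussion

In this model, time ordering carries the information about memberships up to a bounded factor. The times themselves are what allow a large subgroup to be pooled into an accurate curve.

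Theorem 3.2 is unchanged if the supremum also covers Gaussian errors with unknown within-subject covariance matrices of spectral norm at most $\sigma^2$. Indeed, its upper bound uses the errors only through their zero mean and Lemma A.1, which remains true. The rate (3.5) also holds for $m\le n_i\le Cm$, since deleting randomly chosen entries turns a longer record into a shorter one.

Several questions remain. We have not determined the minimax risk for $\log n>m/(\log m)^3$, nor its constant when $n$ is polynomial in $m$. Theorem 3.1 treats fixed curves and independent Gaussian errors. Theorem 3.3 gives identification but no rate. Visit laws that vary between the subjects of one subgroup are not covered.

## Appendix A: Proofs

Throughout, $c$ and $C$ are positive constants that do not depend on the sample sizes, and inequalities are asserted for large $n_0$ or $m$.

### A.1. Preliminary lemmas

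Put $\tau^2=\sigma^2+\Lambda^2/(2\pi)$.

**Lemma A.1.** *Assume (C1), and let the curve $f$ of subject $i$ be $\Lambda$-Lipschitz. For each unit vector $\mathbf u$, the variable $X=\mathbf u^T(\mathbf y_i-Tf)$ satisfies $EX^2\le\tau^2$ and $P(X\ge t)\le e^{-t^2/(2\tau^2)}$ for $t>0$. Moreover,*
$$P(\|\tilde f_i-f\|_\infty>\delta/2)\le2M\exp\{-n_i/(64\tau^2M^2)\}. \tag{A.1}$$

*Proof.* Generate the unsorted times by applying the standard normal distribution function to independent standard normal variables. That function is $(2\pi)^{-1/2}$-Lipschitz, and sorting is 1-Lipschitz in the Euclidean norm. Hence $X$ is a centered $\tau$-Lipschitz function of a standard Gaussian vector. The first two bounds are the Gaussian Poincaré and concentration inequalities for such functions [3].

Since $E|x_{ij}-j/n_i|\le n_i^{-1/2}$, the bias of $\tilde f_i$ is at most $\Lambda(M^{-1}+n_i^{-1/2})\le\delta/4$. Each of its $M$ values averages at least $n_i/(2M)$ measurements. A union bound gives (A.1). □

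**Lemma A.2.** *Let $\phi_{\mathbf u}$ be the $N(\mathbf u,\sigma^2I_m)$ density, and let $\|\mathbf u-\mathbf u'\|_2^2=2\sigma^2md$. Put $\Gamma(\lambda)=(1-\lambda)\alpha+\lambda\beta+\lambda(1-\lambda)d$. Then*
$$\int\min(e^{-m\alpha}\phi_{\mathbf u},e^{-m\beta}\phi_{\mathbf u'})\ge\tfrac12\exp\Big\{-m\max_{[0,1]}\Gamma-\sqrt{2md}\Big\}.$$

*Proof.* Let $\lambda$ maximize $\Gamma$, and put $\phi_*=\phi_{(1-\lambda)\mathbf u+\lambda\mathbf u'}$. There is a variable $\xi$, standard normal under $\phi_*$, such that
$$\log\frac{\phi_{\mathbf u}}{\phi_*}=-\lambda^2md-\lambda\sqrt{2md}\,\xi,\qquad\log\frac{\phi_{\mathbf u'}}{\phi_*}=-(1-\lambda)^2md+(1-\lambda)\sqrt{2md}\,\xi.$$
At the maximizer, $\alpha+\lambda^2d=\Gamma-\lambda\Gamma'\le\Gamma$ and $\beta+(1-\lambda)^2d=\Gamma+(1-\lambda)\Gamma'\le\Gamma$. Now integrate over $\{|\xi|\le1\}$. □

### A.2. Proofs of Theorem 3.1 and Corollary 3.1

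For a subject with $m$ visits, let $N^*$ be the true vector of counts in $I_1,\dots,I_M$. It has at most $(m+1)^M$ possible values, and the method of types [4] gives
$$(m+1)^{-M}e^{-mH(N)}\le P(N^*=N)\le e^{-mH(N)}. \tag{A.2}$$

*Proof of Theorem 3.1(i).* Let $E_n$ be the event that every label occurs among the subjects of Step 1, that all their fits are uniformly within $\delta/2$ of their curves, and that $|\hat\sigma^2-\sigma^2|\le\delta$. The squared increments of a curve along a record sum to at most $\Lambda^2$, so $\hat\sigma^2=\sigma^2+O_p(n_0^{-1/2})$. Together with (C2) and (A.1), this gives $P(E_n)\to1$. On $E_n$, once $2\delta<b$, the components are the true subgroups of these subjects. Thus $\hat K=K$ and, after relabeling, $\|\hat g_k-f_k\|_\infty\le\delta/2$.

Fix $i$, write $m=n_i$, and condition on $z_i=k$. Let $f=f_k$ and $g=f_{k'}$ with $k'\ne k$. Choose $C_0$ such that $P(\|\boldsymbol\varepsilon_i\|_2^2>C_0m)\le e^{-Dm}$. On $E_n\cap\{\|\boldsymbol\varepsilon_i\|_2^2\le C_0m\}$, replace $\mathbf y_i,\hat g_k,\hat g_{k'},\hat\sigma$ in (3.1) by $f[N^*]+\boldsymbol\varepsilon_i,f,g,\sigma$. This changes the expression being minimized by at most $C\delta m$, uniformly in $N$. On this event, therefore, $\hat z_i=k'$ implies that for some $N$,
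$$\sigma^{-2}\boldsymbol\varepsilon_i^T\Delta-md\ge m\{H(N)-H(N^*)-2C\delta\}, \tag{A.3}$$
where $\Delta=g[N]-f[N^*]$ and $d=\|\Delta\|_2^2/(2\sigma^2m)$.

The event (A.3) involves no estimated quantity. Given $N^*$, its left side has moment generating function $e^{-\lambda(1-\lambda)md}$. By Markov's inequality and (A.2), the probability that $N^*$ takes a given value and (A.3) holds for a given $N$ is at most
$$\exp\Big[-m\max_{0\le\lambda\le1}\{(1-\lambda)H(N^*)+\lambda H(N)+\lambda(1-\lambda)d\}+2C\delta m\Big].$$

Let $\mu$ and $\nu$ be the histogram laws with masses $N^*/m$ and $N/m$. Then $H(\mu)=H(N^*)$, $H(\nu)=H(N)$, and
$$d=\|f\circ Q_\mu-g\circ Q_\nu\|^2/(2\sigma^2)+O(1/M).$$
So the maximum is at least $D-O(1/M)$. There are at most $K(m+1)^{2M}=e^{o(m)}$ choices of $(k',N^*,N)$, uniformly in $m\ge n_0$. Summing over them proves (i). □

*Proof of Theorem 3.1(ii).* We first show that for Lipschitz $f$ and $g$,
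$$\int\min(p_f,p_g)\ge e^{-m\{D(f,g)+o(1)\}}. \tag{A.4}$$
Fix $\mu$ and $\nu$ with finite $H$. In this argument only, let $M$ be a fixed integer. Choose count vectors with $N_l/m\to\mu(I_l)$ and $N_l'/m\to\nu(I_l)$. Jensen's inequality gives $H(N)\le H(\mu)+o(1)$ and $H(N')\le H(\nu)+o(1)$. For all ordered time vectors $\mathbf x,\mathbf x'$ with these counts,
$$m^{-1/2}\|f(\mathbf x)-g(\mathbf x')\|_2\le\|f\circ Q_\mu-g\circ Q_\nu\|+4\Lambda/M+o(1).$$
Draw $\mathbf x$ and $\mathbf x'$ from their conditional laws given the counts. Since the minimum is concave,
$$\int\min(p_f,p_g)\ge E\int\min\{P(N^*=N)\phi_{f(\mathbf x)},\,P(N^*=N')\phi_{g(\mathbf x')}\}.$$
Apply (A.2) and Lemma A.2, noting that $\max\Gamma$ is continuous and nondecreasing in $(\alpha,\beta,d)$. Let $m\to\infty$, then $M\to\infty$, and take the infimum over $\mu,\nu$. This proves (A.4).

When the parameters are known, the Bayes error $e_i$ for subject $i$ is at least $(\min_k\pi_k)\int\min(p_{f_k},p_{f_{k'}})$ for any $k\ne k'$. Hence $e_i\ge e^{-(D+\epsilon)n_i}$. By independence, no rule finds all labels with probability above $\prod_i(1-e_i)$. Assigning distinct labels at random to the blocks of a correct partition succeeds with probability at least $1/K!$. So the partition is recovered with probability at most $K!\exp(-\sum_ie_i)$. □

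*Proof of Corollary 3.1.* Taking $\mu$ and $\nu$ uniform gives the upper bound on $D$. Applying Lemma A.1 to the rule that chooses the nearer of $Tf$ and $Tg$ gives
$$\int\min(p_f,p_g)\le2\exp\{-m\|T(f-g)\|_m^2/(8\tau^2)\}.$$
By (3.2), $\|T(f-g)\|_m\to\|f-g\|$. Comparison with (A.4) gives the lower bound on $D$, and the threshold then follows from Theorem 3.1.

With recorded times, $m^{-1}\|f(\mathbf x)-g(\mathbf x)\|_2^2\to\|f-g\|^2$ in probability. Conditionally on the times, Lemma A.2 with $\alpha=\beta=0$ applies, and gives a Bayes error of at least $\exp[-m\{b^2/(8\sigma^2)+o(1)\}]$. The last paragraph of the preceding proof completes the argument. □

### A.3. Proofs of Theorem 3.2 and Corollary 3.2

The main step is to show that the sign of a fast oscillation is almost invisible. Define
$$h(x)=A\psi(x)\cos(\omega x),\qquad\psi(x)=\exp\Big\{-\cosh\frac{x-1/2}{w}\Big\},\qquad w=(\log m)^{-5/4}. \tag{A.5}$$
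An alternating signal under a smooth envelope also underlies the lower bound of [13]. The envelope in (A.5) has two properties that we need. First, $|\psi(z)|\le1$ for complex $z$ with $|\mathrm{Im}\,z|\le w$. Second, for each fixed $a>0$, $\psi(x)\le e^{-m}$ for real $x$ with $|x-1/2|\ge a/2$.

**Lemma A.3.** *Assume (C1). Suppose that $mA^2\to0$ and $\sqrt m\le\omega\le Cm(\log m)^{-3/2}$.*

*(i) For each fixed $a\in(0,1/4)$, $\ \chi^2(P_{-h},P_h)\le Cm^2\exp\{-(1-2a)^3\omega^2/(4m)\}$.*

*(ii) For each fixed polynomial $f_0$, $\ \int|p_{f_0+h}-p_{f_0-h}|\le Cm\exp(-c\omega^2/m)$.*

*Proof.* We prove both parts together. In (i), put $f_0=0$ and $\|p\|_*=\|p/\phi_{\mathbf 0}\|_{L_4(P_0)}$. In (ii), put $a=1/8$ and $\|p\|_*=\int|p|$. Write $p_\pm=p_{f_0\pm h}$.

Extend $\phi_{\mathbf u}$ analytically to $\mathbf u\in\mathbf C^m$. Gaussian integration gives, in the two cases respectively,
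$$\|\phi_{\mathbf u}\|_*=\exp\frac{3\|\mathrm{Re}\,\mathbf u\|_2^2+\|\mathrm{Im}\,\mathbf u\|_2^2}{2\sigma^2},\qquad\|\phi_{\mathbf u}\|_*=\exp\frac{\|\mathrm{Im}\,\mathbf u\|_2^2}{2\sigma^2}. \tag{A.6}$$
In particular $\|p_\pm\|_*\le2$. Also $\|\phi_{\mathbf u}-\phi_{\mathbf u'}\|_*\le C\|\mathbf u-\mathbf u'\|_2$ for real vectors, provided in case (i) that their norms are bounded.

*Step 1: shifting the visits.* Let $\mathcal I=[1/2-a,1/2+a]$. Let $v$ equal one on $\mathcal I$, vanish at $0$ and $1$, and be linear on the two remaining intervals. Then
$$|v'|\le4,\qquad\int v'=0,\qquad\int v'^2=\frac4{1-2a}.$$
For complex $s$, define
$$u_s(t)=f_0(t+sv(t))+A\psi(t+s)\cos(\omega t)1_{\mathcal I}(t),$$
$$G_s=m!\int_{0<t_1<\dots<t_m<1}\phi_{u_s(\mathbf t)}\prod_{j=1}^m\{1+sv'(t_j)\}\,d\mathbf t.$$
At each point $\mathbf y$, $G_s(\mathbf y)$ is an entire function of $s$.

For real $|s|\le a/2$, the map $x=t+sv(t)$ is an increasing bijection of $[0,1]$ that translates $\mathcal I$ by $s$. At $s_r=r\pi/\omega$, with $r$ an integer, this substitution shows that $G_{s_r}$ is the density of a record with curve $f_0+(-1)^rh1_{\mathcal I+s_r}$. Outside $\mathcal I+s_r$ we have $|h|\le e^{-m}$. Hence, for $|s_r|\le a/2$,
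$$\|G_{s_r}-p_+\|_*\le C\sqrt m\,e^{-m}\ \ (r\text{ even}),\qquad\|G_{s_r}-p_-\|_*\le C\sqrt m\,e^{-m}\ \ (r\text{ odd}). \tag{A.7}$$

*Step 2: complex shifts.* Suppose that $|\mathrm{Re}\,s|\le a/2$ and $|\mathrm{Im}\,s|\le\eta\le w$. Then $1+v'\mathrm{Re}\,s\ge1-2a$. The inequality $\sqrt{x^2+y^2}\le x+y^2/(2x)$ for $x>0$ gives
$$\int_0^1|1+sv'|\le1+\frac{2\eta^2}{(1-2a)^2}.$$
The complex measure defining $G_s$ has total variation $(\int|1+sv'|)^m$. In case (i), $|u_s|\le A$, and in case (ii), $|\mathrm{Im}\,u_s|\le C\eta+A$. Minkowski's inequality and (A.6) therefore yield
$$\|G_s\|_*\le2e^{\kappa m\eta^2}, \tag{A.8}$$
where $\kappa=2/(1-2a)^2$ in case (i), and $\kappa$ depends on $f_0$ and $\sigma$ in case (ii). We choose $\eta=\omega/(2\kappa m)$, which is at most $w$ by the assumption on $\omega$.

*Step 3: extracting the alternation.* Choose $x_0\in[a/4,a/2]$ with $\cos(\omega x_0)=0$, and put $W(s)=\exp(-ms^2/\log m)$. On the rectangle with vertices $\pm x_0\pm\mathrm i\eta$, the residue theorem gives, at each $\mathbf y$,
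$$\sum_{|s_r|<x_0}(-1)^rW(s_r)(G_{s_r}-p_+)=\frac1{2\pi\mathrm i}\oint\frac{\omega W(s)(G_s-p_+)}{\sin(\omega s)}\,ds. \tag{A.9}$$
By (A.7), the left side equals $(p_+-p_-)\sum_{r\text{ odd}}W(s_r)$, up to an error of norm $C\omega\sqrt m\,e^{-m}$. This sum of weights is at least $W(\pi/\omega)\ge1/2$.

On the horizontal sides, $|\sin(\omega s)|\ge\sinh(\omega\eta)\ge ce^{\omega\eta}$. On the vertical sides, $|\sin(\omega s)|\ge1$. By (A.8), the right side of (A.9) has norm at most
$$C\omega\exp\Big(\kappa m\eta^2+\frac{m\eta^2}{\log m}\Big)\Big\{e^{-\omega\eta}+\exp\Big(-\frac{a^2m}{16\log m}\Big)\Big\}.$$
Since $\omega\eta=O(m/(\log m)^3)$, the second term in braces and the error from (A.7) are negligible. As $\kappa m\eta^2-\omega\eta=-\omega^2/(4\kappa m)$, we obtain
$$\|p_+-p_-\|_*\le Cm\exp\Big[-\{1-o(1)\}\frac{\omega^2}{4\kappa m}\Big].$$
This proves (ii).

In case (i), Jensen's inequality gives $\|\phi_{\mathbf 0}/p_+\|_{L_2(P_0)}\le\exp\{3mA^2/(2\sigma^2)\}\le2$. By the Cauchy–Schwarz inequality, $\chi^2(P_{-h},P_h)\le2\|p_+-p_-\|_*^2$, and (i) follows. □

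*Proof of Theorem 3.2.* The first term of (3.5) equals $m^{-q}\gamma^{-2q/(2q+1)}$. Up to constants, it dominates when $\gamma\le1$, and the second term dominates when $\gamma>1$.

*Upper bound.* The curves in (C4) have a common Lipschitz constant. By (A.1), pairwise grouping of all subjects fails with probability at most $\exp\{-cm/(\log m)^2\}$. The loss is bounded, so this event contributes negligibly. It suffices to analyze (3.3) with the true subgroups and without truncation.

Write $f=\sum_r\theta_r\ell_r$. The derivatives $\ell_r^{(q)}$, $r\ge q$, are orthogonal for the weight $\{x(1-x)\}^q$, with squared norms $(r+q)!/(r-q)!$. Integration by parts shows that $f^{(q)}$ has coefficients $\theta_r$ in this system. Bessel's inequality gives
$$\sum_{r\ge q}\frac{(r+q)!}{(r-q)!}\theta_r^2\le\int_0^1\{x(1-x)\}^qf^{(q)}(x)^2dx\le4^{-q}L^2.$$

By (3.2), the $r$th coefficient in (3.3) is unbiased for $\theta_r$. By Lemma A.1, its variance in a subgroup of size $n'$ is at most $\tau^2/(n'm\rho_r)$. Moreover, for $r<m$,
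$$\frac{r(r+1)}m\le-\log\rho_r\le\frac{r(r+1)}{m(1-r^2/m^2)}. \tag{A.10}$$
The choice (3.7) has $J\to\infty$ and $J=o(m)$. The risk is therefore at most
$$\frac{L^2}{4^q(J-q)^{2q}}+\frac{K_0\tau^2J}{nm}\exp\Big[\{1+o(1)\}\frac{J^2}m\Big].$$
If $\gamma\le1$, then $J^2\le m$ and both terms are $O\{(nm)^{-2q/(2q+1)}\}$. If $\gamma>1$, the first term is $\{1+o(1)\}L^2\{4(1-\epsilon)m\log(2+\gamma)\}^{-q}$. The second is at most $Cm^{-q}\gamma^{-\epsilon/2}\{\log(2+\gamma)\}^{1/2}$, which is bounded by a multiple of the first and is negligible when $\gamma\to\infty$. This proves the upper bounds in (3.5) and (3.6).

For the lower bounds we take $K=1$. By convexity of the loss, we may assume that all subjects receive the same estimate $\hat f$.

*Lower bound for $n\le m^q$.* Fix a nonzero smooth function $g_0$ supported inside $(0,1)$. For an integer $J$, the span of $g_0(2Jx-l)$, $0\le l<2J$, contains a $J$-dimensional subspace orthogonal to $\ell_0,\dots,\ell_{J-1}$. On this subspace, $\|f^{(q)}\|\le CJ^q\|f\|$ and $\|f\|_\infty\le C\sqrt J\|f\|$.

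For small $c_1$, its ball of radius $r_0=c_1J^{-q}$ satisfies (C4). By a volume comparison, the ball contains $2^J$ functions at mutual distances at least $r_0/2$. By Fano's inequality [4], any test among them has average error at least
$$1-\frac{n\max_f\mathrm{KL}(P_f,P_0)+\log2}{J\log2}.$$
Thus $R(n,m)\ge cJ^{-2q}$ follows, for small $c_1$, once $n\,\mathrm{KL}(P_f,P_0)\le Cc_1^2J$ on the ball.

If $\gamma\le1$, take $J=\lceil(nm)^{1/(2q+1)}\rceil$. Convexity gives $\mathrm{KL}(P_f,P_0)\le mr_0^2/(2\sigma^2)$, which suffices.

If $\gamma>1$, take $J=\lceil\{m\log(2+\gamma)\}^{1/2}\rceil\ge\sqrt m$. For independent ordered time vectors $\mathbf x,\mathbf x'$, put $U=\sigma^{-2}f(\mathbf x)^Tf(\mathbf x')$. Then $\chi^2(P_f,P_0)=Ee^U-1$, and $|U|\le CmJ^{1-2q}\le1$ because $q\ge2$. By (3.2) and the Cauchy–Schwarz inequality,
$$\mathrm{KL}(P_f,P_0)\le EU+EU^2\le\frac{m\rho_Jr_0^2}{\sigma^2}+\frac{m^2r_0^4}{\sigma^4}.$$
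By (A.10), $\rho_J\le1/\gamma$, so $nm\rho_Jr_0^2\le c_1^2\sqrt m$. Also $nm^2r_0^4\le c_1^4m^{2-q}\le c_1^4$. This again suffices.

*Lower bound for $n>m^q$, and the constant.* In (A.5), take
$$\omega^2=4(1-2a)^{-3}m\log(nm^3),$$
and choose $A>0$ so that $\|h^{(q)}\|=L$. Since $\omega w\to\infty$, the Leibniz rule and the Riemann–Lebesgue lemma give
$$\|h\|=\{1+o(1)\}L\omega^{-q},\qquad A=O(\omega^{-q}w^{-1/2}).$$
Hence $mA^2\to0$, and $\pm h$ satisfy (C4). Lemma A.3(i) gives $n\chi^2(P_{-h},P_h)\le C/m$, so the total variation distance between $P_h^{\otimes n}$ and $P_{-h}^{\otimes n}$ tends to zero. Since $\|\hat f-h\|^2+\|\hat f+h\|^2\ge2\|h\|^2$,
$$R(n,m)\ge\{1-o(1)\}(1-2a)^{3q}L^2\{4m\log(nm^3)\}^{-q}.$$
For $n>m^q$ we have $\log(nm^3)\asymp\log(2+\gamma)$, which completes (3.5). If $\log n/\log m\to\infty$, then $\log(nm^3)\sim\log n$, and letting $a\to0$ completes (3.6). □

*Proof of Corollary 3.2.* Take $\omega^2=C_1m\log(nm^3)$ with $C_1$ large, and choose $A$ as above. By Lemma A.3(ii), $n\int|p_{f_0+h}-p_{f_0-h}|\to0$. □

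### A.4. Proof of Theorem 3.3

*Proof of (i).* Let $(u_1,u_2)=(f_z(x_1),f_z(x_2))$ be the record without errors. For a continuous complex function $g$, consider the measures $E\{g(u_1);u_2\in dy\}$ and $E\{g(u_2);u_1\in dy\}$. They have densities
$$d_g^-(y)=2\sum_k\pi_k\sum_{x:f_k(x)=y}\frac{\int_0^xg\circ f_k}{|f_k'(x)|},\qquad d_g^+(y)=2\sum_k\pi_k\sum_{x:f_k(x)=y}\frac{\int_x^1g\circ f_k}{|f_k'(x)|}.$$
These are continuously differentiable away from the finitely many landmark values. Near a landmark value $y_0=f_k(c)$, all roots except those approaching $(k,c)$ contribute continuously differentiable terms. The roots approaching $(k,c)$ exist on only one side of $y_0$.

We first remove the errors, by the argument of Gassiat, Le Corff and Lehéricy [7]. The function $\Psi(s,t)=Ee^{\mathrm i(su_1+tu_2)}$ is entire and of exponential type. Fix $s\in\mathbf C$ and take $g(y)=e^{\mathrm isy}$. The root approaching $(1,0)$ contributes to $d_g^-$ a one-sided term that vanishes at $f_1(0)$ and has a nonzero one-sided derivative there. So $d_g^-$ is not the zero density, and $\Psi(s,\cdot)\not\equiv0$. Using $d_g^+$ at $f_1(1)$ shows likewise that $\Psi(\cdot,t)\not\equiv0$ for each $t$.

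Let $\tilde\Psi$ belong to another regular model with the same observed law. Near the origin, adding independent errors does not change the ratio $\Psi(s,t)/\{\Psi(s,0)\Psi(0,t)\}$. By analytic continuation,
$$\Psi(s,t)\tilde\Psi(s,0)\tilde\Psi(0,t)=\tilde\Psi(s,t)\Psi(s,0)\Psi(0,t)\quad\text{on }\mathbf C^2.$$
Given $s$, choose $t$ at which the four factors involving $t$ are nonzero. This shows that $\Psi(\cdot,0)$ and $\tilde\Psi(\cdot,0)$ have the same zeros, with multiplicities. By Hadamard's factorization theorem, their ratio is $e^{\alpha s}$ for some $\alpha\in\mathbf C$. The errors have mean zero, so $\alpha=0$. The same holds in the second coordinate, and hence $\Psi=\tilde\Psi$. Thus all $d_g^\pm$ are determined.

Put $d=d_1^-+d_1^+$. At each landmark value, $d$ either jumps or tends to infinity on one side, so these values are determined. At $y_0=f_k(c)$, the description of the roots above gives
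$$\lim_{t\downarrow0}\frac{d_g^-(y_0+t)-d_g^-(y_0-t)}{d(y_0+t)-d(y_0-t)}=\int_0^cg\circ f_k.$$
The corresponding limit for $d_g^+$ is $\int_c^1g\circ f_k$. Each landmark therefore reveals the image $\mu_{k,c}$ of Lebesgue measure on $[0,c]$ under $f_k$, its mass $c$, and the full image $\mu_{k,1}$.

The measures $\mu_{k,1}$ are distinct, because their densities are discontinuous at different points. This determines $K$ and sorts the landmarks into subgroups. Between consecutive landmarks $c<c'$, the curve $f_k$ is strictly monotone, in the direction shown by the two landmark values. It is then determined by its image measure $\mu_{k,c'}-\mu_{k,c}$. Finally, the jump of $d$ at $f_k(0)$ has size $2\pi_k/|f_k'(0)|$, which determines $\pi_k$.

With one visit, the regular families $\{f_k(x)\}$ and $\{f_k(1-x)\}$ give the same law. □

*Proof of (ii).* We adapt the classical Thue–Morse construction for words; see [10]. For a function $f$ on an interval, let $\mathcal S_j(f)$ be the image under $f$, applied coordinate-wise, of Lebesgue measure on ordered $j$-tuples, with $\mathcal S_0=1$. If $f*g$ denotes concatenation, then
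$$\mathcal S_j(f*g)=\sum_{l=0}^j\mathcal S_l(f)\otimes\mathcal S_{j-l}(g).$$
So if $\mathcal S_j(f)=\mathcal S_j(g)$ for all $j\le r$, then $\mathcal S_j(f*g)=\mathcal S_j(g*f)$ for all $j\le r+1$.

Start from $(g_0,-g_0)$, with $g_0$ as in Appendix A.3. Apply $(f,g)\mapsto(f*g,g*f)$ a total of $m$ times, and rescale to $[0,1]$. The resulting smooth curves are nonzero and are negatives of each other. They give the same law of an $m$-visit record. □
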